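# Stochastic heavy ball with Polyak step size and Armijo line search: acceleration through the smooth reset

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for stochastic heavy ball (SHB) with the Polyak step size (PS) or Armijo line search (ALS) deteriorate as the momentum $\beta$ increases. Implementations contain an ingredient that these analyses leave out: the *smooth reset*, which lets the step grow by at most a factor $q$ per iteration. We prove that with this ingredient, momentum accelerates both rules. On consistent least squares with large enough mini-batches, undamped SHB with $q\le1/\beta$ attains the $\sqrt\kappa$ rate, even when the maximal step is far outside the stable range. For general smooth convex losses, the reset relaxes the damping of the step from order $(1-\beta)^2$ to order $(1-\beta)/\log\frac2{1-\beta}$, which is optimal up to the logarithm. Without the reset, SHB with ALS can diverge on a nearly isotropic quadratic with exact gradients. Finally, for small step scales and $\beta\to1$, we identify $q=\beta^{-2}$ as the critical growth factor for ALS on quadratics.

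## 1 Introduction

Our setting is the minimization of an expected loss,
$$\min_{\theta\in\mathbb R^d}F(\theta)=\mathbb E_\xi f(\theta;\xi).$$
Given i.i.d. samples or mini-batches $\xi_k$, the stochastic version of the heavy ball method (Polyak, 1964) starts from $\theta_{-1}=\theta_0$ and computes
$$\theta_{k+1}=\theta_k-\gamma_kg_k+\beta(\theta_k-\theta_{k-1}),\qquad g_k=\nabla f(\theta_k;\xi_k).$$
PS (Loizou et al., 2021) and ALS (Vaswani et al., 2019) choose $\gamma_k$ from the current sample, without knowledge of the smoothness constant.

Momentum is added to these rules to make them faster, but the available bounds point the other way. Oikonomou and Loizou (2025) remark that their bound is best at $\beta=0$. Zhang, Shi and Gu (2026) prove convergence of both rules for every $\beta<1$, after damping the step by $(1-\sqrt\beta)^2$. For condition number $\kappa$, their complexity is of order $\kappa/(1-\beta)^2$, compared with $\kappa$ without momentum.

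The machine learning experiments of Zhang et al. (2026, Appendix E), in which momentum often helps, run a different algorithm. They cancel the damping, a factor of about 380 at $\beta=0.9$. They also use the customary smooth reset $\gamma_k\le q\gamma_{k-1}$. We show that the second change can justify the first.

The difficulty is that the reset only limits increases of the step. The step can still collapse in one iteration, it is correlated with the gradient, and it can be unstable for part of the Hessian spectrum. We construct potentials that *decrease* when the step collapses, and we use this decrease to pay for the correlation.

Table 1 lists the results. The contributions are the following.

- **Acceleration.** We prove an accelerated rate on least squares for undamped SHB with PS and ALS. To our knowledge, it is the first guarantee for these methods that improves with momentum.
- **General convex losses.** We show that a damping of order $1-\beta$ suffices up to a logarithm. This needs neither large batches nor bounded iterates.
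- **Necessity.** We show that the damping of Zhang et al. has the right order for ALS without reset, and we determine how fast the step may grow.

**Table 1.** Iteration complexities under interpolation, omitting the logarithmic factor that contains the accuracy. The damping $s$ and the noise level $\varepsilon$ are defined in Section 2.

| Objective | Reset | Damping $s$ | Guarantee | Source |
|---|---|---|---|---|
| Strongly convex | none | $(1-\sqrt\beta)^2$ | $\kappa/(1-\beta)^2$ | Zhang et al. |
| Least squares, $\varepsilon^2\lesssim1-\beta$ | $q\le1/\beta$ | $1$ | $\frac1{1-\beta}+(1-\beta)\kappa$ | Theorem 1 |
| Strongly convex | $q\le\frac{1+\beta}{2\beta}$ | $\asymp(1-\beta)/\log\frac2{1-\beta}$ | $\frac1{1-\beta}+\kappa\log\frac2{1-\beta}$ | Theorem 2 |
| Quadratic | none | $(1-\beta)^2\ll s\ll1$ | ALS can diverge | Theorem 3 |
| Quadratic, $\beta\to1$ | $q=\beta^{-\alpha}$ | small constant | critical exponent $\alpha=2$ | Theorem 4 |

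## 2 Preliminaries

### 2.1 Polyak step size and Armijo line search with smooth reset

Fix a damping $s>0$, a growth factor $q\in[1,\infty]$ and a maximal step $\gamma_{\max}$. The *proposal* at iteration $k$ is
$$\bar\gamma_k=\min\{q\gamma_{k-1},\gamma_{\max}\},\qquad\gamma_{-1}=\gamma_{\max}.$$
Write $f^\star(\xi)=\inf_\theta f(\theta;\xi)$. For $c>0$, **SHB-PS** uses
$$\gamma_k=\min\Big\{\bar\gamma_k,\ \frac{s\,(f(\theta_k;\xi_k)-f^\star(\xi_k))}{2c\|g_k\|^2}\Big\}.$$
For $c,\omega\in(0,1)$, **SHB-ALS** uses the first $\gamma$ among $\bar\gamma_k,\omega\bar\gamma_k,\omega^2\bar\gamma_k,\dots$ such that
$$f(\theta_k-\tilde\gamma g_k;\xi_k)\le f(\theta_k;\xi_k)-c\tilde\gamma\|g_k\|^2,\qquad\tilde\gamma=2\gamma/s.$$
Both rules return $\bar\gamma_k$ if $g_k=0$. The theory of Zhang et al. concerns $s=(1-\sqrt\beta)^2$ and $q=\infty$. Their machine learning experiments use $s=1$ and $q=2^{2/n_b}$ or $2^{1/n_b}$, where $n_b$ is the number of batches per epoch.

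We measure the scale of a rule by
$$\lambda=\frac s{2c},\qquad\tau=\begin{cases}s/(4c)&\text{for PS},\\ s(1-c)&\text{for ALS},\end{cases}$$
and we set $\omega=1$ for PS.

### 2.2 Assumptions and basic bounds for the step sizes

Let $\theta^\star$ minimize $F$.

**Assumption 1 (Smooth convex losses).** Each $f(\cdot;\xi)$ is convex and $L$-smooth, and $\sigma^2=\mathbb E[f(\theta^\star;\xi)-f^\star(\xi)]<\infty$.

**Assumption 2 (Least squares with noise level $\varepsilon$).** We have $f(\theta;\xi)=\frac12(\theta-\theta^\star)^\top A_\xi(\theta-\theta^\star)$, with $A_\xi\succeq0$ and $A=\mathbb EA_\xi\succeq\mu I\succ0$. Moreover, for all $x$,
$$\mathbb E\big(x^\top(A_\xi-A)x\big)^2\le\varepsilon^2(x^\top Ax)^2,\qquad\mathbb E\|(A_\xi-A)x\|^2\le\varepsilon^2\Big(\|Ax\|^2+\frac{x^\top Ax}{\gamma_{\max}}\Big).$$

**Lemma 1.** Both rules satisfy $\gamma_k\|g_k\|^2\le\lambda(f(\theta_k;\xi_k)-f^\star(\xi_k))$. Under Assumption 2, they also satisfy $\gamma_k\|g_k\|^2\le\tau\langle g_k,\theta_k-\theta^\star\rangle$. If the losses sampled up to time $k$ are $L$-smooth, then
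$$\gamma_k\ge\gamma_{\min}:=\min\{\gamma_{\max},\omega\tau/L\}.$$

The next lemma relates the noise level to two standard models.

**Lemma 2.** Consider quadratic losses as in Assumption 2.

(i) If strong growth holds, meaning $\mathbb E\|\nabla f(\theta;\xi)\|^2\le\rho\|\nabla F(\theta)\|^2$ for all $\theta$, one can take $\varepsilon^2=\rho-1$ for every $\gamma_{\max}$.

(ii) Let $A_\xi=\frac1b\sum_{i=1}^b\phi_i\phi_i^\top$, with i.i.d. features such that $\|\phi\|\le R$ and $\mathbb E\langle\phi,x\rangle^4\le K(x^\top Ax)^2$ for all $x$. Then one can take $\varepsilon^2=\max\{K,R^2\gamma_{\max}\}/b$. One can also take $\varepsilon^2=R^2/(b\mu)$ for every $\gamma_{\max}$.

## 3 Convergence with the smooth reset

We write $a=1-\beta$. The letter $C$ denotes absolute constants that may change from line to line, and $c_0>0$ is a sufficiently small absolute constant.

In lemmas and proofs we normalize $\theta^\star=0$ and $f^\star(\xi)=0$. We describe one iteration by
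$$x=\theta_k,\quad y=\theta_{k-1},\quad v=x-y,\quad u=\gamma_kg_k,\quad x'=x+\beta v-u,$$
and $\mathbb E_k$ denotes expectation given $\xi_0,\dots,\xi_{k-1}$.

### 3.1 Energy lemmas for the SHB dynamics

Let $\eta=1/30$ and
$$H(x,y)=(1-\eta)\|x-\beta y\|^2+\eta\|x-y\|^2.$$
The variable $x-\beta y=ax+\beta v$ is standard (Ghadimi et al., 2015; Sebbouh et al., 2021). We have $H\asymp a^2\|x\|^2+\|v\|^2$ with absolute constants. Expanding the squares gives
$$H(x',x)-H(x,y)=-2(1-\eta)a\langle u,x\rangle-\eta(1-\beta^2)\|v\|^2-2\beta\langle u,v\rangle+\|u\|^2.\tag{1}$$
We use one potential to absorb the last two terms for quadratics, and another for general convex losses.

**Quadratics.** Work in a basis where $A=\operatorname{diag}(\ell_i)$. Put $h_i=\gamma\ell_i$ and $\tilde h=\min\{h,2\}$, and define
$$m_\gamma(x)=\sum_ih_ix_i^2,\qquad\psi_\gamma(x)=\sum_i\tilde h_ix_i^2,$$
$$\Pi_\gamma(x,y)=\sum_i\Big[\frac{\tilde h_i}2(x_i-y_i)^2+\Big(1+\frac{\tilde h_i}2\Big)h_ix_iy_i\Big],\qquad V_\gamma=H+\Pi_\gamma.$$
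Call $(\gamma,x)$ *balanced* if $\gamma^2\|Ax\|^2\le0.3\,m_\gamma(x)$. This is a population version of the bound in Lemma 1. It allows individual $h_i$ to be arbitrarily large.

**Lemma 3.** Let $\beta\in[\frac12,1)$ and let $(\gamma,x)$ be balanced.

(i) If $\gamma=(1-D)\gamma_-$ with $D\in[0,1]$, and $(\gamma_-,y)$ is balanced, then
$$\Pi_\gamma(x,y)\le\Pi_{\gamma_-}(x,y)-\tfrac D{60}\psi_{\gamma_-}(x).$$

(ii) If $\beta\gamma\le\gamma_-\le\gamma$ and $x^\circ=x+\beta v-\gamma Ax$, then
$$V_\gamma(x^\circ,x)\le V_{\gamma_-}(x,y)-\tfrac a{30}\big(\psi_\gamma(x)+\|v\|^2\big).$$

Thus a decrease of the step, of any size, releases energy. An increase by a factor up to $1/\beta$ is paid for by friction.

**Convex losses.** Call an affine function $l$ *admissible for $(\gamma,x,\xi)$* if it equals $t$ times a tangent plane of $f(\cdot;\xi)$ for some $t\in[0,\gamma]$, and $\|\nabla l\|^2\le4\lambda l(x)$. The point of tangency is arbitrary. Let $\varphi_\gamma(x;\xi)$ be the supremum of $l(x)$ over admissible $l$. With $p=\min\{1,160a\}$, define
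$$\Phi_\gamma(x)=\int_0^\infty\big(\Pr[\varphi_\gamma(x;\xi)>t]-p\big)_+\,dt.$$
This is the mean of $\varphi_\gamma(x;\cdot)$ after its largest values, of total probability $p$, are replaced by zero.

**Lemma 4.** Let Assumption 1 hold, with $\beta\in[\frac12,1)$ and $1\le q\le\frac{1+\beta}{2\beta}$. Put $\bar m=\mathbb E_k[\gamma_kf(x;\xi_k)]$. Then
$$2\beta\,\mathbb E_k\big[\Phi_{\bar\gamma_{k+1}}(x)-\Phi_{\bar\gamma_k}(y)-\langle u,v\rangle\big]\le\tfrac{26}{15}a\bar m-\tfrac a4\Phi_{\bar\gamma_k}(x)+C\lambda\log\tfrac2a\,\|v\|^2.$$

Lemmas 1–4 are proved in Appendix A.

### 3.2 Accelerated rates for least squares

Define
$$r(\gamma)=\min\Big\{1-\beta,\ \frac{\gamma\mu}{1-\beta}\Big\}.$$

**Theorem 1.** Let Assumption 2 hold, and suppose that
$$\beta\in[\tfrac12,1),\qquad\tau\le\tfrac14,\qquad1\le q\le1/\beta,\qquad\varepsilon^2\le c_0(1-\beta).$$
Then SHB-PS and SHB-ALS satisfy, for every $k$,
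$$\mathbb E\Big[\|\theta_k-\theta^\star\|^2\exp\Big(c_0\sum_{j<k}r(\gamma_j)\Big)\Big]\le\frac C{(1-\beta)^2}\|\theta_0-\theta^\star\|^2.$$

**Proof sketch.** Outside an event of probability $O(\varepsilon^2)$, the chosen step is balanced and Lemma 3 applies. The gradient noise does not average out, because the step depends on it. Its bias is controlled by the expected decrease of the step, which Lemma 3(i) turns into a gain. Appendix B.1 gives the complete proof.

The condition $\tau\le\frac14$ permits $s=1$, with $c\ge1$ for PS and $c\ge\frac34$ for ALS. In particular, the PS hyperparameters in the experiments of Zhang et al. ($s=c=1$, $\beta=0.9$, $q=2^{2/n_b}$) meet the conditions on $\tau$ and $q$ whenever $n_b\ge14$.

Below, $\tilde O$ hides the constant $1/(\omega\tau)$ and logarithms of the accuracy, confidence, dimension and problem parameters.

**Corollary 1.** Let $\tau\le\frac14$ and $1\le q\le1/\beta$.

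(i) Under the conditions of Theorem 1, let $A_\xi\preceq LI$, $\kappa=L/\mu$ and $\gamma_{\max}\ge1/L$. A prescribed relative mean-square accuracy is reached in
$$\tilde O\Big(\frac1{1-\beta}+(1-\beta)\kappa\Big)$$
iterations. This is $\tilde O(\sqrt\kappa)$ when $1-\beta\asymp\kappa^{-1/2}$.

(ii) In the model of Lemma 2(ii), let $\kappa=\|A\|/\mu$ and $b\ge2K/c_0$. Choose $1-\beta=\max\{\frac1{2\sqrt\kappa},\frac K{c_0b}\}$ and $\gamma_{\max}=c_0(1-\beta)b/R^2$. A prescribed relative accuracy is reached with high probability in
$$\tilde O\Big(\sqrt\kappa+\frac{R^2+K\|A\|}{b\mu}\Big)$$
iterations.

The benefit in part (i) does not require tuning $\beta$. For any fixed $\beta$ and all $\kappa\ge(1-\beta)^{-2}$, the bound improves on the momentum-free bound $\tilde O(\kappa)$ by a factor of order $1/(1-\beta)$. By Lemma 2, $\gamma_{\max}$ can be arbitrarily large when $\rho-1\le c_0(1-\beta)$, and in particular with exact gradients.

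Part (ii) gives a speed-up that is linear in $b$ until the $\sqrt\kappa$ rate is reached. It has the same form as the lower bound $\sqrt\kappa+\operatorname{tr}A/(b\mu)$ of Morwani et al. (2026) for optimally tuned constant-step SHB with Gaussian features.

### 3.3 General convex losses

**Theorem 2.** Let Assumption 1 hold, and suppose that
$$\beta\in[\tfrac12,1),\qquad1\le q\le\frac{1+\beta}{2\beta},\qquad\lambda\le\frac{c_0(1-\beta)}{\log\frac2{1-\beta}}.$$
For SHB-PS and SHB-ALS with any $\gamma_{\max}$, the average $\bar\theta_k=\frac1k\sum_{j<k}\theta_j$ satisfies
$$\mathbb E[F(\bar\theta_k)-F(\theta^\star)]\le\frac{C\|\theta_0-\theta^\star\|^2}{\gamma_{\min}k}+C\Big(1+\frac1{(1-\beta)k}\Big)\frac{\gamma_{\max}}{\gamma_{\min}}\sigma^2.$$
If $F$ is $\mu$-strongly convex, then also
$$\mathbb E\|\theta_k-\theta^\star\|^2\le\frac{Ce^{-c_0r(\gamma_{\min})k}}{1-\beta}\|\theta_0-\theta^\star\|^2+\frac{C\gamma_{\max}\sigma^2}{\min\{(1-\beta)^2,\mu\gamma_{\min}\}}.$$

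**Proof sketch.** Adding Lemma 4 to (1) cancels $\langle u,v\rangle$. The condition on $\lambda$ lets friction absorb the remaining error. See Appendix B.3.

The bounds resemble those of Zhang et al., but $\gamma_{\min}$ can now be larger by a factor of order $1/(a\log\frac2a)$.

**Sharpness in $\beta$.** The noise condition in Theorem 1 is optimal in order, and the damping in Theorem 2 is optimal up to the logarithm. Both facts follow from the known stability limit of constant-step SHB (see Andreyev et al., 2026), which is short to verify.

Take $d=1$, $A_\xi=1\pm\varepsilon$ with equal probabilities, $\varepsilon\le1$, and $\gamma=\gamma_{\max}=\tau/2$. Both rules always return $\gamma$. The form $S(x,y)=(x-\beta y)^2+\gamma xy-\frac{a\gamma}2y^2$ is initially positive if $\theta_0\ne0$, and
$$\mathbb E_kS(x',x)-S(x,y)=\tfrac{a\gamma}2v^2+\gamma(\gamma\varepsilon^2-2a)x^2.$$
Hence mean-square convergence fails when $\tau\varepsilon^2\ge4(1-\beta)$.

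## 4 Divergence without a slow reset

The next result concerns the Armijo rule without reset, with the damping $s$ left free.

**Theorem 3.** For every $\omega\in(0,1)$ and $\kappa>1$ there is $\tau_0>0$ with the following property. Consider SHB-ALS with $q=\infty$, any $\gamma_{\max}$, and
$$(1-\beta)^2/\tau_0\le\tau\le\tau_0.$$
There are a quadratic on $\mathbb R^2$ with condition number at most $\kappa$ and a point $\theta_0$ such that, with exact gradients, the iterates are unbounded.

**Proof sketch.** The line search accepts the long step while the iterate approaches the minimizer and backtracks while it moves away. This pumps energy into the oscillation, as in the classical parametric resonance of a swing. We solve the limiting differential equation and show that the resonance is stable. See Appendix C.1.

For a fixed small $\tau$ and $\beta$ near one, the same line search on the same problem therefore diverges without reset and converges with $q\le1/\beta$. Our last theorem locates the limit on $q$.

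**Theorem 4.** Let $q=\beta^{-\alpha}$.

(i) If $1\le\alpha<2$, there is $\tau_\alpha>0$ such that Theorem 1 holds with this $q$ for all $\tau\le\tau_\alpha$ and $\max\{\frac12,\alpha-1\}\le\beta<1$. The constants $c_0$ and $C$ now depend on $\alpha$.

(ii) If $\alpha>2$, fix any sufficiently small $\tau_1>0$. For every $\beta$ close enough to one, there are $\omega\in[\frac14,\frac12]$ and $\tau\in[\tau_1/8,\tau_1]$ for which SHB-ALS with exact gradients diverges on a one-dimensional quadratic.

**Proof sketch.** Part (i) reweights the energy. In part (ii), the steps form a sawtooth that falls at zeros of the oscillation, and a summation identity gives the energy gained per period. See Appendix C.2.

## 5 Conclusion

The smooth reset changes what momentum does to PS and ALS. With it, the undamped rules accelerate on least squares, and a damping close to $1-\beta$ suffices for smooth convex losses. Without it, ALS can resonate even on well-conditioned quadratics.

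**Limitations and future work.** The absolute constants are not optimized, and Theorem 1 does not cover undamped ALS with $c=0.1$. Acceleration is proved only for consistent least squares. Some restriction of this kind is expected, since constant-parameter heavy ball does not accelerate on general smooth strongly convex functions (Goujaud et al., 2023). We leave open whether PS without reset can diverge on a deterministic quadratic, and whether the logarithm in Theorem 2 is needed.

## References

- A. Andreyev, A. Ananthkumar, M. Walden, T. Poggio, P. Beneventano. Momentum further constrains sharpness at the edge of stochastic stability. arXiv:2604.14108, 2026.
- M. Barré, A. Taylor, A. d'Aspremont. Complexity guarantees for Polyak steps with momentum. COLT, 2020.
- R. Bollapragada, T. Chen, R. Ward. On the fast convergence of minibatch heavy ball momentum. arXiv:2206.07553, 2022.
- C. A. Desoer. Slowly varying discrete system $x_{i+1}=A_ix_i$. Electronics Letters, 1970.
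- S. Garg, M. Dereziński. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609, 2026.
- E. Ghadimi, H. R. Feyzmahdavian, M. Johansson. Global convergence of the heavy-ball method for convex optimization. ECC, 2015.
- B. Goujaud, A. Taylor, A. Dieuleveut. Quadratic minimization: from conjugate gradient to an adaptive heavy-ball method with Polyak step-sizes. arXiv preprint, 2022.
- B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- Y. Ji, G. Lan. Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525, 2026.
- N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien. Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence. AISTATS, 2021.
- D. Morwani, A. Meterez, P. Nair, S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.
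- D. Oikonomou, N. Loizou. Stochastic Polyak step-sizes and momentum: convergence guarantees and practical performance. ICLR, 2025.
- B. T. Polyak. Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys., 1964.
- O. Sebbouh, R. M. Gower, A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. COLT, 2021.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, S. Lacoste-Julien. Painless stochastic gradient: interpolation, line-search, and convergence rates. NeurIPS, 2019.
- X. Wang, M. Johansson, T. Zhang. Generalized Polyak step size for first order optimization with momentum. ICML, 2023.
- A. Wibisono, A. C. Wilson, M. I. Jordan. A variational perspective on accelerated methods in optimization. PNAS, 2016.
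- J. Zhang, Q. Shi, Y. Gu. Stochastic heavy ball with Polyak step size and Armijo line search: a general convergence analysis. arXiv:2609.36668, 2026.

## A Proof of technical lemmas

### A.1 Proof of Lemma 1

The first and last claims follow the standard arguments used by Zhang et al. The first is immediate from the definitions.

For an $L$-smooth sample, $f-f^\star\ge\|g\|^2/(2L)$, and the Armijo test accepts every $\tilde\gamma\le2(1-c)/L$. Hence $\gamma_k\ge\min\{\bar\gamma_k,\omega\tau/L\}$. The lower bound follows by induction, since $q\ge1$.

For a quadratic sample, $f=\frac12\langle g,x\rangle$, which gives the second claim for PS. The Armijo test becomes
$$\gamma\,g^\top A_\xi g\le\tau\|g\|^2.\tag{2}$$
The claim for ALS follows from $\|g\|^4=(x^\top A_\xi g)^2\le\langle g,x\rangle\,g^\top A_\xi g$. ∎

### A.2 Proof of Lemma 2

(i) Strong growth says that $\mathbb E\|(A_\xi-A)x\|^2\le\varepsilon^2\|Ax\|^2$. With $x_t=e^{-tA}x$,
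$$x^\top(A_\xi-A)x=2\int_0^\infty\langle(A_\xi-A)x_t,Ax_t\rangle\,dt.$$
By Minkowski's inequality, its $L^2$ norm is at most $2\varepsilon\int_0^\infty\|Ax_t\|^2dt=\varepsilon\,x^\top Ax$.

(ii) By independence, the two variances are at most $K(x^\top Ax)^2/b$ and $R^2x^\top Ax/b$. For the last claim, use $x^\top Ax\le\|Ax\|^2/\mu$ and part (i). ∎

### A.3 Proof of Lemma 3

Let $J(h)=\int_0^h\min\{t,2\}\,dt$. One coordinate of $\Pi_\gamma$ equals
$$\pi_h=\tfrac{\tilde h}2(x^2+y^2)+J(h)xy.$$
Every balanced pair $(\gamma,z)$ satisfies
$$\sum_i(h_i-3h_i^2)z_i^2\ge\tfrac1{10}m_\gamma(z)\ge\tfrac1{10}\psi_\gamma(z).\tag{3}$$

**(i)** Assume $D>0$. For $h=(1-D)b$ we claim that
$$\tfrac2D(\pi_b-\pi_h)\ge\Big(h-3h^2+\tfrac1{30}(\tilde b-\tilde h)\Big)x^2+(b-3b^2)y^2.\tag{4}$$

If $b\le2$, the left side equals $b(x^2+y^2)+b(b+h)xy$. The difference of the two sides is
$$\big(\tfrac{29}{30}(b-h)+3h^2\big)x^2+b(b+h)xy+3b^2y^2.$$
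Its discriminant is nonpositive, because $(b+h)^2\le8h^2+4(b-h)$.

If $b>2$, then $0\le J(b)-J(h)\le2Db$, so the left side is at least $(2-\tilde h)x^2-4b|xy|$. Moreover,
$$\tfrac{29}{30}(2-\tilde h)-h+3h^2\ge\tfrac85,\qquad3b^2-b\ge\tfrac52b^2.$$
For $h\le2$, the first inequality follows from $2-2h+3h^2\ge\frac53$, and for $h>2$ it is clear. Since $\frac85x^2+\frac52b^2y^2\ge4b|xy|$, we obtain (4).

Now sum (4) over the coordinates and apply (3) to both balanced pairs.

**(ii)** One coordinate of $\|x-\beta y\|^2+\Pi_\gamma$ is $P+\frac{\tilde h}2Q$, where
$$P=(x-\beta y)^2+hxy,\qquad Q=v^2+hxy.$$
Under $(x,y)\mapsto(x^\circ,x)$, direct expansion shows that $P$ decreases by $a\,hx(x+y)$ and $Q$ decreases by $a[(1+\beta)v^2-hxv]$. Also, $\|v\|^2-\|x-\beta y\|^2$ increases by $2a\,m_\gamma(x)-(1-\beta^2)\|v\|^2$. Therefore
$$V_\gamma(x^\circ,x)\le V_\gamma(x,y)-a\Big[\sum_i\mathcal D_i-2\eta m_\gamma(x)+\eta\|v\|^2\Big],\tag{5}$$
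where
$$\mathcal D=2hx^2-\big(1+\tfrac{\tilde h}2\big)hxv+\tfrac{\tilde h}2(1+\beta)v^2.$$
For $\gamma_-\le\gamma$, the formula for $\pi_h$ gives
$$\Pi_\gamma-\Pi_{\gamma_-}\le\Big(1-\frac{\gamma_-}\gamma\Big)\sum_i\mathcal G_i,\qquad\mathcal G=\tfrac{\tilde h}2(x^2+y^2)+h\tilde h(xy)_+.\tag{6}$$
Here $1-\gamma_-/\gamma\le a$. Using $(xy)_+\le x^2-\frac12xv+\frac12|xv|$ and $\beta\ge\frac12$, we find
$$\mathcal D-\mathcal G\ge(2h-\tilde h-h\tilde h)x^2+\tfrac{\tilde h}4v^2-J(h)|xv|.$$
The minimum of the right side over $v$ is $(h-h^2-h^3/4)x^2$ for $h\le2$, and $(-2h^2+4h-4)x^2$ for $h\ge2$. Both are at least $(h-3h^2)x^2$. Combining (3), (5) and (6) proves the claim, because $\frac1{10}-2\eta=\eta=\frac1{30}$. ∎

### A.4 Proof of Lemma 4

**Step 1: properties of $\varphi$.** Multiplying an admissible function by a number in $[0,1]$ preserves admissibility. From the definition, $\varphi_\gamma$ is nondecreasing in $\gamma$, and
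$$0\le\varphi_\gamma(x;\xi)\le\gamma f(x;\xi),\qquad\varphi_{q\gamma}\le q\varphi_\gamma.$$
We also have
$$\big|\sqrt{\varphi_\gamma(x;\xi)}-\sqrt{\varphi_\gamma(y;\xi)}\big|\le2\sqrt\lambda\,\|x-y\|.\tag{7}$$
To see this, let $l$ be admissible at $x$ with $l(x)=z^2$ and $z>0$. Then $l(y)\ge z(z-2\sqrt\lambda\|v\|)$. There are three cases.

- If $l(y)\ge z^2$, then $l$ is admissible at $y$.
- If $0<l(y)<z^2$, then $(l(y)/z^2)\,l$ is admissible at $y$, with value $l(y)^2/z^2$.
- If $l(y)\le0$, then $z\le2\sqrt\lambda\|v\|$.

In each case $\sqrt{\varphi_\gamma(y;\xi)}\ge z-2\sqrt\lambda\|v\|$, which proves (7).

Now condition on the past. Regard the chosen step $\gamma$, the update $u$, and
$$m=\gamma f(x;\xi),\qquad\varphi=\varphi_{\bar\gamma_k}(x;\xi),\qquad\varphi^-=\varphi_{\bar\gamma_k}(y;\xi)$$
as functions of $\xi$. Lemma 1 gives $\|u\|^2\le\lambda m$. Thus $\gamma$ times the tangent at $x$ is admissible, and $m\le\varphi$. We claim that
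$$\varphi-\varphi^-\le\langle u,v\rangle+C\sqrt\lambda\|v\|(\sqrt\varphi-\sqrt m)+C\lambda\|v\|^2.\tag{8}$$

Suppose first that $\gamma\le\bar\gamma_k/2$. Then $2\gamma$ times the tangent is admissible, so $\varphi\ge2m$ and $\sqrt\varphi\le4(\sqrt\varphi-\sqrt m)$. Now (8) follows from $\varphi-\varphi^-\le4\sqrt{\lambda\varphi}\|v\|$ and $\|u\|\le\sqrt{\lambda\varphi}$.

Otherwise, let $t=\bar\gamma_k/\gamma<2$, and let $l$ be $\bar\gamma_k$ times the tangent at $x$. Then $\|\nabla l\|^2\le2\lambda l(x)$, so $\varphi=l(x)=tm$.

- If $l(y)\ge\varphi/2$, then $l$ is admissible at $y$, and $\varphi-\varphi^-\le t\langle u,v\rangle$. This gives (8), since $(t-1)\|u\|\le3\sqrt\lambda(\sqrt\varphi-\sqrt m)$.
- If $l(y)<\varphi/2$, then $\varphi/2<t\langle u,v\rangle\le\sqrt{2\lambda\varphi}\|v\|$. Hence $\langle u,v\rangle>0$ and $\varphi\le8\lambda\|v\|^2$, which again gives (8).

**Step 2: a decrease of the step lowers the potential.** Put $\Psi=\Phi_{\bar\gamma_k}(x)$ and $\Psi^-=\Phi_{\bar\gamma_k}(y)$. Define
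$$B_t=\{m\le t<\varphi\},\qquad d_t=\Pr(B_t),\qquad S_t=\Pr(\varphi>t),$$
$$e_t=\min\{d_t,(S_t-p)_+\},\qquad\Gamma=\int_0^\infty d_te_t\,dt.$$
Fix $t$ with $d_t>0$, and take a median of $f(x;\cdot)$ conditional on $B_t$. Suppose that the drawn sample $\xi$ lies in $B_t$ and has loss at least this median. This happens with probability at least $d_t/2$. Then every $\xi'\in B_t$ with loss at most the median satisfies
$$\varphi_{\gamma(\xi)}(x;\xi')\le\gamma(\xi)f(x;\xi')\le m(\xi)\le t.$$
Such $\xi'$ also have probability at least $d_t/2$. So replacing $\bar\gamma_k$ by $\gamma(\xi)$ lowers the integrand of $\Phi$ at level $t$ by at least $e_t/2$. For other $\xi$, the integrand does not increase. Integrating in $t$ and using $\Phi_{q\gamma}\le q\Phi_\gamma$ yields
$$\mathbb E_k\Phi_{\bar\gamma_{k+1}}(x)\le q(\Psi-\Gamma/4).\tag{9}$$

Next, consider $t$ with $S_t>p$. If $d_t\le S_t/4$, then $S_t\le\frac43\Pr(m>t)$. Otherwise $d_te_t\ge p(S_t-p)/16$. Hence
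$$\Psi\le\tfrac43\bar m+16\Gamma/p.\tag{10}$$

**Step 3: moving from $y$ to $x$.** For an integrable $Z\ge0$,
$$\int_0^\infty(\Pr(Z>t)-p)_+\,dt=\min\{\mathbb E[WZ]:0\le W\le1,\ \mathbb EW\ge1-p\}.$$
The minimum is attained by placing the weight on the smallest values of $Z$. Let $W$ be optimal for $\varphi^-$. Then $\Psi-\Psi^-\le\mathbb E[W(\varphi-\varphi^-)]$, and
$$|\mathbb E[(1-W)\langle u,v\rangle]|\le\sqrt{p\lambda\bar m}\,\|v\|.$$
By (7) and Minkowski's inequality,
$$\sqrt{\mathbb E[W\varphi]}\le\sqrt{\Psi^-}+2\sqrt\lambda\|v\|,\qquad\sqrt{\Psi^-}\le\sqrt\Psi+2\sqrt\lambda\|v\|.\tag{11}$$

To use (8), split the integral
$$\mathbb E[W(\sqrt\varphi-\sqrt m)]=\int_0^\infty\mathbb E[W1_{B_t}]\,\frac{dt}{2\sqrt t}$$
at $p\Psi$ and $\Psi/p$.

- The lower part is at most $\sqrt{p\Psi}$.
- In the middle part, use $d_t\le p+e_t$ and $\int e_t^2\,dt\le\Gamma$. Cauchy–Schwarz bounds this part by $\sqrt{p\Psi}+\sqrt{\Gamma\log(1/p)}$.
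- The definition of $\Psi$ gives $S_{\Psi/p}\le2p$, also when $\Psi=0$. So the upper part is at most $\sqrt{2p\,\mathbb E[W\varphi]}$.

Combining these estimates with (8), (10), (11) and $a\le p\le160a$ gives
$$\Psi-\Psi^--\mathbb E_k\langle u,v\rangle\le C\sqrt\lambda\|v\|\Big(\sqrt{a\bar m}+\sqrt{\Gamma\log\tfrac2a}\Big)+C\lambda\|v\|^2.$$
By Young's inequality,
$$2\beta\big(\Psi-\Psi^--\mathbb E_k\langle u,v\rangle\big)\le\tfrac a{15}\bar m+\tfrac\Gamma8+C\lambda\log\tfrac2a\,\|v\|^2.\tag{12}$$

**Step 4: conclusion.** Since $1\le2\beta q\le2\beta+a$, inequality (9) gives
$$2\beta\big(\mathbb E_k\Phi_{\bar\gamma_{k+1}}(x)-\Psi\big)\le a\Psi-\Gamma/4.$$
If $p=160a$, then (10) gives $\frac54a\Psi\le\frac53a\bar m+\Gamma/8$. If $p=1$, the same inequality holds because $\Psi=0$. Adding (12) completes the proof. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 1

Fix an iteration and write
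$$\gamma_-=\gamma_{k-1},\qquad\psi_-=\psi_{\gamma_-}(x),\qquad N=\|v\|^2+\psi_-.$$
Note that $\bar\gamma_k\le\gamma_-/\beta\le2\gamma_-$.

**Step 1: the Lyapunov function.** Since $h\le\tilde h+h^2/8$, every balanced pair satisfies $m_\gamma(z)\le2\psi_\gamma(z)$. For $\gamma\le2\gamma_-$, both $\psi_\gamma(x)$ and $\psi_\gamma(y)$ are at most $4N$. For $z\in\{x,y\}$ we also have
$$\sum_ih_i|x_iy_i|\le m_\gamma(z)+\gamma\|Az\|\|v\|.$$
Hence there is an absolute constant $C_1$ such that $|\Pi_\gamma(x,y)|\le C_1N$ whenever $\gamma\le2\gamma_-$ and one of $(\gamma,x)$, $(\gamma,y)$ is balanced. Define
$$\mathcal V_k=\begin{cases}V_{\gamma_-}(x,y)&\text{if }(\gamma_-,y)\text{ is balanced},\\ H(x,y)+(C_1+1)N&\text{otherwise}.\end{cases}$$
Using Lemma 3(i) with $D=1$ for the lower bound, we get
$$H+\tfrac1{60}\psi_-\le\mathcal V_k\le H+CN,\qquad\text{so}\qquad\mathcal V_k\asymp a^2\|x\|^2+N.\tag{13}$$

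Let $\gamma\le\bar\gamma_k$ be such that $(\gamma,x)$ is balanced, and put $D=(1-\gamma/\gamma_-)_+$. We claim that
$$V_\gamma(x^\circ,x)\le\mathcal V_k-\tfrac a{30}(\psi_\gamma(x)+\|v\|^2)-\tfrac D{60}\psi_-.$$
If $(\gamma_-,y)$ is balanced and $\gamma\ge\gamma_-$, this is Lemma 3(ii). In the other cases, $V_\gamma(x,y)\le\mathcal V_k-\frac D{60}\psi_-$, by Lemma 3(i) or by the choice of $C_1$. We then apply Lemma 3(ii) with two equal steps.

Since $\psi_\gamma(x)\ge(1-D)\psi_-$ and $a\le\frac12$, the claim implies
$$V_\gamma(x^\circ,x)\le\mathcal V_k-\tfrac a{60}N-\tfrac D{120}\psi_-.\tag{14}$$

**Step 2: typical samples.** Now let $\gamma=\gamma_k$ and $\zeta=(A_{\xi_k}-A)x$, so that $x'=x^\circ-\gamma\zeta$. Let $G$ be the event that
$$\langle\zeta,x\rangle\le0.02\,x^\top Ax\qquad\text{and}\qquad\|\zeta\|^2\le0.02^2\big(\|Ax\|^2+x^\top Ax/\gamma_{\max}\big).$$
By Chebyshev's inequality, $G^c$ has conditional probability at most $C\varepsilon^2$. On $G$, Lemma 1 gives
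$$\gamma\|Ax\|\le\|u\|+\gamma\|\zeta\|\le\tfrac12\sqrt{1.02\,m_\gamma(x)}+0.02\Big(\gamma\|Ax\|+\sqrt{m_\gamma(x)}\Big).$$
Thus $\gamma\|Ax\|\le0.54\sqrt{m_\gamma(x)}$, and $(\gamma,x)$ is balanced. So on $G$ we have $\mathcal V_{k+1}=V_\gamma(x',x)$. Expanding this quadratic around $x^\circ$ gives
$$\mathcal V_{k+1}\le V_\gamma(x^\circ,x)-T(\gamma)+2\gamma^2\|\zeta\|^2,\tag{15}$$
where
$$T(t)=2(1-\eta)a\,t\langle\zeta,x\rangle+t\sum_i\zeta_i\Big(1+\tfrac12\min\{t\ell_i,2\}\Big)(2\beta v_i-t\ell_ix_i).$$

Let $\hat\gamma$ be the largest $t\le\bar\gamma_k$ for which $(t,x)$ is balanced. It does not depend on $\xi_k$, so $\mathbb E_kT(\hat\gamma)=0$. On $G$ we have $0\le1-\gamma/\hat\gamma\le a+D$. Also $m_{\hat\gamma}(x)\le4\psi_-$.

Put $Z=\hat\gamma|\langle\zeta,x\rangle|+\hat\gamma\|\zeta\|\sqrt N$. Assumption 2 gives
$$\hat\gamma^2\mathbb E_k\|\zeta\|^2\le C\varepsilon^2\psi_-,\qquad\mathbb E_kZ^2\le C\varepsilon^2\psi_-N.\tag{16}$$
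We have $T(0)=0$. Since $\|v\|+\hat\gamma\|Ax\|\le C\sqrt N$, the function $T$ is $CZ/\hat\gamma$-Lipschitz on $[0,\hat\gamma]$. With $\bar D=\mathbb E_k[1_GD]$, Cauchy–Schwarz and Young's inequality yield
$$\begin{aligned}|\mathbb E_k[1_GT(\gamma)]|&\le C\,\mathbb E_k[1_G(a+D)Z]+C\,\mathbb E_k[1_{G^c}Z]\\&\le C\big(a+\sqrt{\bar D}+\varepsilon\big)\varepsilon\sqrt{\psi_-N}\\&\le\tfrac{\bar D}{120}\psi_-+C(\varepsilon^2+a\varepsilon)N.\end{aligned}$$
The term in $\bar D$ is cancelled by (14). From (14)–(16),
$$\mathbb E_k[1_G(\mathcal V_{k+1}-\mathcal V_k)]\le-\tfrac a{60}N+C(\varepsilon^2+a\varepsilon)N.\tag{17}$$

**Step 3: atypical samples.** Since $\langle u,x\rangle\ge0$, equations (1) and (13) show that for every sample
$$\mathcal V_{k+1}\le\mathcal V_k+C(N+\|u\|^2).$$
Obtain $z$ from $x$ by setting to zero the coordinates with $\gamma_-\ell_i>2$. Then $\psi_-=\gamma_-z^\top Az+2\|x-z\|^2$.

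Let $M=\langle u,x\rangle=\gamma x^\top A_{\xi_k}x$, so that $\|u\|^2\le M/4$. Splitting $x=z+(x-z)$ and applying Cauchy–Schwarz gives
$$M\le\sqrt M\Big(\sqrt{\gamma z^\top A_{\xi_k}z}+\tfrac12\|x-z\|\Big).$$
It follows that
$$\|u\|^2\le\gamma_-z^\top A_{\xi_k}z+\|x-z\|^2\le\psi_-+\gamma_-|z^\top(A_{\xi_k}-A)z|.$$
The last term has $L^2$ norm at most $\varepsilon\psi_-$. Therefore
$$\mathbb E_k[1_{G^c}(\mathcal V_{k+1}-\mathcal V_k)]\le C\varepsilon^2N.\tag{18}$$

**Step 4: conclusion.** If $\varepsilon^2\le c_0a$, then (17) and (18) give $\mathbb E_k\mathcal V_{k+1}\le\mathcal V_k-aN/120$. We have $N\ge\min\{\gamma_-\mu,2\}\|x\|^2$. By (13), there is an absolute $c_1>0$ with
$$\mathbb E_k\mathcal V_{k+1}\le e^{-c_1r(\gamma_{k-1})}\mathcal V_k.$$
Hence $\mathcal V_k\exp\big(c_1\sum_{j<k}r(\gamma_{j-1})\big)$ is a nonnegative supermartingale. The theorem follows from $r(\gamma_j)\le2r(\gamma_{j-1})$, $\mathcal V_0\le C\|\theta_0\|^2$ and (13). ∎

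### B.2 Proof of Corollary 1

By Lemma 1, as long as the sampled matrices have norm at most $L$,
$$\frac1{r(\gamma_j)}\le\frac1a+\frac a{\mu\gamma_{\max}}+\frac{aL}{\mu\omega\tau}.\tag{19}$$
With Theorem 1, this proves (i).

For (ii), Lemma 2 gives $\varepsilon^2\le c_0a$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) applies to independent positive semidefinite summands of norm at most $R^2/b$. It gives
$$\Pr(\|A_\xi\|\ge t)\le d\,(e\|A\|/t)^{tb/R^2}\qquad(t\ge\|A\|).$$
So, with probability at least $1-\delta/2$, the first $k$ batches have norm at most $L=e^2\|A\|+(R^2/b)\log(2dk/\delta)$.

By Theorem 1 and Markov's inequality, with probability at least $1-\delta/2$,
$$\|\theta_k\|^2\le\frac C{a^2\delta}\exp\Big(-c_0\sum_{j<k}r(\gamma_j)\Big)\|\theta_0\|^2.$$
Substituting $a$, $\gamma_{\max}$ and $L$ into (19) completes the proof. ∎

### B.3 Proof of Theorem 2

Let $\mathcal V_k=H(x,y)+2\beta\Phi_{\bar\gamma_k}(y)$, and keep the notation of Appendix A.4. Convexity gives $\mathbb E_k\langle u,x\rangle\ge\bar m-\gamma_{\max}\sigma^2$, and Lemma 1 gives $\mathbb E_k\|u\|^2\le\lambda\bar m$.

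Add Lemma 4 to the conditional expectation of (1). Since $2(1-\eta)=\frac{29}{15}$ and $\lambda\log\frac2a\le c_0a$, we obtain
$$\mathbb E_k\mathcal V_{k+1}\le\mathcal V_k-\tfrac a{60}\big(\bar m+\|v\|^2+\Psi\big)+2a\gamma_{\max}\sigma^2.\tag{20}$$
Here $\bar m\ge\gamma_{\min}(F(\theta_k)-F(\theta^\star))$. Applying (7) between $\theta_0$ and $\theta^\star$ gives
$$\mathcal V_0\le C\big(a\|\theta_0\|^2+\gamma_{\max}\sigma^2\big).$$
Summing (20) and using Jensen's inequality proves the first bound.

If $F$ is strongly convex, then $\bar m\ge\frac12\gamma_{\min}\mu\|x\|^2$. By (11), $\mathcal V_k\le C(a^2\|x\|^2+\|v\|^2+\Psi)$. Thus (20) implies
$$\mathbb E\mathcal V_{k+1}\le(1-c_0r(\gamma_{\min}))\,\mathbb E\mathcal V_k+2a\gamma_{\max}\sigma^2.$$
Unrolling this recursion and using $a^2\|\theta_k\|^2\le C\mathcal V_k$ proves the second bound. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 3

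**Step 1: the instance.** Choose a small $\delta_*\in(0,\pi/4)$ with $\cos^2\delta_*>\sqrt\omega$. Define $\Delta>0$ by
$$\tfrac\pi2\Delta=\delta_*-\arctan(\sqrt\omega\tan\delta_*),$$
and put $\nu_1=1-\Delta$ and $\nu_2=1+\Delta$. For small $\delta_*$, we have $(\nu_2/\nu_1)^2\le\kappa$ and $\omega\nu_2^2\le1$.

Take $A=(\tau/\gamma_{\max})\operatorname{diag}(\nu_1^2,\nu_2^2)$, and use the coordinates $z_i=|\nu_i^2-1|^{1/2}(A\theta)_i$. By (2), the step is $\chi\gamma_{\max}$, where $\chi=1$ if $|z_2|\le|z_1|$ and $\chi=\omega$ otherwise. Let $p_i$ be the latest increment of $z_i$ divided by $\nu_i\sqrt\tau$. The iteration becomes
$$p_i'=\beta p_i-\sqrt\tau\,\nu_i\chi z_i,\qquad z_i'=z_i+\sqrt\tau\,\nu_ip_i'.\tag{21}$$
We start from $z=(1,1)$ and $p=0$.

Interpolate (21) with time step $\sqrt\tau$. Suppose that $\tau\to0$ and $(1-\beta)/\sqrt\tau\to0$, with bounded initial states. By Arzelà–Ascoli and weak-* compactness of the coefficients $\chi$, a subsequence converges locally uniformly to a solution of
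$$\dot z_i=\nu_ip_i,\qquad\dot p_i=-\nu_i\chi(t)z_i.\tag{22}$$
Here $\chi(t)\in[\omega,1]$, with $\chi=1$ where $|z_2|<|z_1|$ and $\chi=\omega$ where $|z_2|>|z_1|$. The derivative of $z_2^2-z_1^2$ does not involve $\chi$. So solutions continue uniquely through every *transversal* switch, meaning a switch where this derivative is nonzero.

**Step 2: solving the limit equation.** Between switches, write
$$(\sqrt\chi z_i,p_i)=\sqrt{E_i}\,(\sin\vartheta_i,\cos\vartheta_i).$$
Then $E_i$ is constant and $\dot\vartheta_i=\nu_i\sqrt\chi$. At a switch $z_1^2=z_2^2$, so $E_1-E_2$ is conserved there too.

From our initial state, $\ddot z_1-\ddot z_2=\chi(\nu_2^2z_2-\nu_1^2z_1)>0$ for small times. Thus the solution begins with $\chi=1$, and it has $E_1=E_2=E$. Write $\vartheta_1=\vartheta-\delta$ and $\vartheta_2=\vartheta+\delta$, with $\vartheta=\pi/2$ and $\delta=0$ initially. Then
$$z_2^2-z_1^2=(E/\chi)\sin2\vartheta\,\sin2\delta.$$
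While $0<\delta<\pi/4$, switches are transversal and occur exactly when $\vartheta$ is a multiple of $\pi/2$. Each quarter turn adds $\pi\Delta/2$ to $\delta$.

By continuity of $(z,p)$, each switch multiplies $\tan\delta$ by $\sqrt\omega$. It multiplies $E$ by $\cos^2\delta+\omega\sin^2\delta$ when $\chi$ falls, and by this quantity divided by $\omega$ when $\chi$ rises. Here $\delta$ is the value just before the switch.

These values of $\delta$ are therefore the iterates, starting from $0$, of
$$U(\delta)=\arctan(\sqrt\omega\tan\delta)+\tfrac\pi2\Delta,\qquad U'(\delta)=\frac{\sqrt\omega}{\cos^2\delta+\omega\sin^2\delta}.$$
The map $U$ is a contraction of $[0,\delta_*]$ with fixed point $\delta_*$. Put $\varrho=U'(\delta_*)<1$. In projective space, the solution converges to a periodic orbit. Along this orbit, each half turn multiplies $E$ by $\varrho^{-2}>1$.

**Step 3: stability.** By transversality, the half-turn return map on the two-dimensional projective switching surface is smooth near its fixed point. It preserves the curve $E_1=E_2$, with derivative $\varrho^2$ along it. Since $E_1-E_2$ is conserved, it multiplies the transverse coordinate $(E_1-E_2)/(E_1+E_2)$ by $\varrho^2+o(1)$. Both eigenvalues therefore equal $\varrho^2<1$, and the periodic orbit is attracting.

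Choose a small open ball $O$ of directions around a non-switching point of the orbit. Let $\mathcal K$ be the compact set of unit states whose direction is in $\overline O$ or is the initial direction. From every state in $\mathcal K$, the solution of (22) is unique, and at some time it has direction in $O$ and norm greater than $2$.

If $\tau_0$ is small enough, then from every state in $\mathcal K$ the recursion (21) also reaches such a state. Otherwise, we could take counterexamples with $\tau_0\to0$. They satisfy $(1-\beta)/\sqrt\tau\le\sqrt{\tau_0}$, so a subsequence converges to a solution of (22) from $\mathcal K$. Since the target set is open, this is a contradiction.

The recursion (21) is homogeneous, so the doubling repeats indefinitely. Hence the iterates are unbounded. ∎

### C.2 Proof of Theorem 4

**(i)** Set $\eta=(2-\alpha)/4$, and replace $0.3$ in the definition of balance by $\tau'=\eta^2/64$. Lemma 3(i) still holds.

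For $\beta^\alpha\gamma\le\gamma_-\le\gamma$, the factor in (6) is at most $\alpha a$. Since $\alpha\le1+\beta$, the definitions of $\mathcal D$ and $\mathcal G$ give
$$\mathcal D-\alpha\mathcal G\ge(2-\alpha)hx^2-2h^2x^2-8h|xv|.$$
For balanced $(\gamma,x)$ and $m=m_\gamma(x)$, equations (5) and (6) now give
$$V_{\gamma_-}(x,y)-V_\gamma(x^\circ,x)\ge a\big[(2\eta-2\tau')m-\eta\sqrt m\|v\|+\eta\|v\|^2\big]\ge\tfrac{\eta a}2(m+\|v\|^2).$$
This replaces Lemma 3(ii).

In Appendix B.1, take $\tau\le\tau_\alpha=\tau'/2$. Replace $0.02$ by a constant small enough that $G$ still implies balance. We now have $\bar\gamma_k\le4\gamma_-$, and $1-\gamma/\hat\gamma\le2a+D$ on $G$. The remaining steps change only in their constants.

**(ii)** Fix $\tau_1\le\frac14$ with $(\alpha-1)(2-\tau_1)>2$. Let $n=\lceil\log2/\log q\rceil$ and $\omega=q^{-n}$. For $\beta$ near one, $n$ is large and $\omega\in[\frac14,\frac12]$.

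On $f(\theta)=\ell\theta^2/2$, the test (2) reads $\gamma\ell\le\tau$. Put $h_j=\tau q^{j-n+1}$ for $0\le j<n$, and extend this sequence with period $n$. Choose $\ell$ so that $\gamma_{\max}\ell=h_{j_0}/\omega$, where $j_0\in\{0,1\}$. Then the algorithm produces $\gamma_k\ell=h_{k+j_0}$. It therefore suffices to study
$$x_{j+1}=(1+\beta-h_j)x_j-\beta x_{j-1}.\tag{23}$$

We choose $\tau$ so that (23) has a nonzero solution with $x_0=x_n=0$. With $x_j=\beta^{j/2}y_j$, this is the symmetric eigenproblem
$$(1-\sqrt\beta)^2y_j+\sqrt\beta\,(2y_j-y_{j-1}-y_{j+1})=\tau q^{j-n+1}y_j,\qquad1\le j<n.$$
The weights $q^{j-n+1}$ lie in $[\frac14,1]$. By the min-max principle, the $i$-th eigenvalue lies in $[\mu_i,4\mu_i]$, where
$$\mu_i=(1-\sqrt\beta)^2+4\sqrt\beta\sin^2\tfrac{i\pi}{2n}.$$
For $\beta$ near one, some $\mu_i$ lies in $[\tau_1/8,\tau_1/4]$. This provides an eigenvalue $\tau\in[\tau_1/8,\tau_1]$.

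For the corresponding solution, put $w_j=x_j-\beta x_{j-1}$, $P_j=h_jx_jx_{j+1}$ and $m_j=h_jx_j^2$. For $1\le j<n$, equation (23) gives
$$w_{j+1}^2+P_j=w_j^2+\beta qP_{j-1}-am_j,\qquad P_j+\beta qP_{j-1}=(1+\beta-h_j)m_j.$$
We have $P_0=P_{n-1}=0$, $w_1=x_1$ and $w_n=x_{n+1}$. Summing both identities and eliminating $\sum_jP_j$ yields
$$x_{n+1}^2-x_1^2\ge\Big[\frac{\beta q-1}{\beta q+1}(1+\beta-\tau_1)-a\Big]\sum_{j=1}^{n-1}m_j.$$
As $\beta\to1$, the bracket divided by $a$ tends to $\frac12(\alpha-1)(2-\tau_1)-1>0$. So the period map of (23) has an eigenvalue of modulus greater than one, and the bounded solutions form a space of dimension at most one.

The solutions with $x_{-1}=x_0=1$ and with $x_0=x_1=1$ are linearly independent, so one of them is unbounded. It is the trajectory of SHB-ALS started from rest with $j_0=0$ or $j_0=1$, respectively. ∎

## D More related works

**Adaptive step sizes with momentum.** The closest works are Zhang et al. (2026), whose unified form of the two rules we use, and Oikonomou and Loizou (2025). The latter also treat non-increasing Polyak-type steps for every $\beta$, assuming bounded iterates and without acceleration. Wang et al. (2023) analyze a Polyak step for moving-average momentum, with a stochastic rate that worsens with $\beta$. Acceleration with other adaptive rules is known in the deterministic setting (Barré et al., 2020; Goujaud et al., 2022), and for a different stochastic method with adaptive batch sizes (Ji and Lan, 2026).

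**Mini-batch acceleration.** Bollapragada et al. (2022) and Garg and Dereziński (2026) prove acceleration of SHB on quadratics with step sizes chosen in advance. The iteration is then a product of independent random matrices. That structure is lost for PS and ALS, whose steps depend on both the iterate and the sample.

**Slowly varying steps.** The condition $q\beta\le1$ is a discrete analogue of the ideal scaling condition of Wibisono et al. (2016). The principle that slow variation preserves stability is classical (Desoer, 1970). It requires every frozen system to be stable and every change to be small, and neither requirement holds in Theorem 1.
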